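# The Price of Low Rank: Leading Constants for Approximation by Swish Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank compression replaces each hidden weight matrix of a network by a product of two thin matrices. Li et al. (2025) proved that Swish networks still approximate Hölder functions when the rank is one-third of the width, and read this as evidence that such compression loses nothing. We measure the loss by finding leading constants in the approximation error. Consider Swish networks of fixed depth $L\ge2$, width $N$ and rank $r\le N$, with $r\to\infty$, and put $P=(L-1)r(2N-r)$.

For bounded holomorphic functions on a Bernstein polyellipse with parameter $\sigma$, we prove that the worst-case uniform error on $[0,1]^d$ is $\sigma^{-(1+o(1))(d!P)^{1/d}}$. Here the bound on the weights must lie between $\exp(P^{11})$ and $\exp\exp(o(P^{1/d}))$.

For the Hölder ball of any smoothness $\beta$ and radius $R$, we allow unbounded weights that depend affinely on the target. The error is then $\Lambda RP^{-\beta/d}$, up to a factor that tends to one as the depth grows, where $\Lambda$ is the constant of optimal linear approximation. For $\beta\le1$ the same holds for weights depending continuously on the target, with $1/2$ in place of $\Lambda$.

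In these settings, compression to rank $N/3$ turns an error $\varepsilon$ into $\varepsilon^{(5/9)^{1/d}+o(1)}$ for analytic functions. For Hölder functions it multiplies the error by a factor that approaches $(9/5)^{\beta/d}$ at large depth.

## 1. Introduction

Approximation theory for neural networks relates the size of a network to the accuracy it can reach on a class of functions. For many classes the order of the error is known (Mhaskar, 1996; Shen et al., 2022; Liu et al., 2026). Network compression raises a finer question. A compression method often changes the cost by a fixed factor, and its effect on accuracy is then hidden in the constants.

Low-rank compression is a basic example (Denil et al., 2013; Sainath et al., 2013). It replaces an $N\times N$ weight matrix by the product of an $N\times r$ and an $r\times N$ matrix. Li et al. (2025) studied it for the Swish activation. They constructed constant-depth networks that approximate the Hölder ball $\mathcal C^{\beta,R}([0,1]^d)$ within $\varepsilon$, with $N$ and $r$ of order $\varepsilon^{-d/\beta}$, and with $r\le N/3$ when $\beta>2$. They concluded that, for networks of suitable size, the ratio $1/3$ saves computation at no loss of approximation ability. Their theorem is an upper bound for one construction, so it does not compare the best compressed network with the best uncompressed one.

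In this paper, we make that comparison. The $N\times N$ matrices of rank at most $r$ form a set of dimension $r(2N-r)$, so the hidden matrices of a depth-$L$ network have

$$P=(L-1)\,r\,(2N-r)\tag{1}$$

degrees of freedom. We show that a network can put a fraction $1-o(1)$ of them to use, each as one coefficient of a polynomial. We then prove lower bounds with the same leading term.

Our main contributions are as follows. Throughout, the depth is fixed and $r\to\infty$.

- For analytic functions and every $L\ge2$, we find the exact leading term of the logarithm of the error, in the range of weight bounds stated in the abstract. The lower bound places no condition on how the weights depend on the target.
- For Hölder functions of any smoothness, we find the leading constant up to a factor $1+O(1/L)$. This holds for unbounded weights that depend affinely on the target, which is the kind of dependence in Li et al. (2025). For $\beta\le1$ we also treat continuous dependence.
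- In these settings, a network of rank $N/3$ performs like a classical network with $5/9$ of the hidden weights, although it has $2/3$ of the multiplications. The equivalence is exact to leading order for analytic functions, and holds in the limit of large depth for Hölder functions.

## 2. Related Works

### 2.1. Approximation Rates

Mhaskar (1996) obtained optimal orders for shallow networks with smooth activations by reproducing polynomials. Exponential rates for holomorphic functions were proved by Opschoor et al. (2022) for ReLU networks and by De Ryck et al. (2021) for tanh networks. Optimal orders for smooth functions and ReLU networks appear in Shen et al. (2022) and Nagler (2026).

For smooth activations including Swish, Liu et al. (2026) reach error $\varepsilon$ on Sobolev balls with constant depth, width $O(\varepsilon^{-d/(2\beta)})$ and polynomially bounded weights. Li et al. (2026) find the sharp joint order in width and weight size for a specially designed activation. These results determine orders, and cannot separate rank $N/3$ from rank $N$. To our knowledge, matching leading constants were not known for the classes considered here, even for uncompressed Swish networks.

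### 2.2. Low Rank and Parameter Counting

Besides Li et al. (2025), Chen et al. (2026) study the universality of networks with diagonal plus low-rank matrices. The closest work on constants concerns finite data sets: Madden (2024) bounds the number of neurons needed for generic interpolation within a factor of two. His construction linearizes one layer, then doubles its width to cancel the value at the point of linearization. We also linearize. To keep the leading constant, we must do so in all layers at once, under a rank constraint, and cancel with a negligible number of neurons.

Several other ingredients are classical.

- Writing exponents as sums from two small sets is the idea of Paterson & Stockmeyer (1973).
- Obtaining powers from finite differences follows Leshno et al. (1993).
- Composing triangle waves follows Telgarsky (2016).
- The counting argument goes back to Vitushkin and to Warren (1968). We use it layer by layer, as in Bartlett et al. (1998).
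- The use of widths follows DeVore et al. (1989) and Pinkus (1985). The Hahn–Banach step in A.7 is Smolyak's argument from optimal recovery.

## 3. Preliminaries

### 3.1. Notations

We write $\langle m\rangle=\{0,\dots,m-1\}$ and $\Delta_n=\{\alpha\in\mathbb N^d:|\alpha|\le n\}$. The space $\mathcal P_n$ of polynomials of total degree at most $n$ has dimension $D_n=\binom{n+d}{d}$. The first coordinate vector is $e_1$. For a function, $\|\cdot\|_\infty$ is the supremum norm on $[0,1]^d$ unless another domain is named.

Unless stated otherwise, asymptotic statements keep $d$, $L$ and the function class fixed and let $r\to\infty$, with $N\ge r$ arbitrary.

### 3.2. Low-Rank Swish Network

The Swish activation is $\rho(u)=u/(1+e^{-u})$.

**Definition 3.1** (Low-rank network). A Swish network of size $(L,N,r)$ with $J$ outputs is a function $nn(x)=z_L+b_{L+1}$, where

$$z_0=x,\qquad z_\ell=V_\ell\,\rho(W_\ell z_{\ell-1}+b_\ell)\quad(1\le\ell\le L).$$

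Every nonlinear layer has width $N$. The linear layers satisfy $z_1,\dots,z_{L-1}\in\mathbb R^r$ and $z_L\in\mathbb R^J$. We take $J=1$ unless stated otherwise.

This is the architecture of Li et al. (2025), who write $\mathcal H$ and $H$ for $N$ and $r$. We drop their condition $2r<N$, so that $r=N$ gives the classical network. Narrower layers can be padded with zeros.

The function $nn$ is determined by its *reduced parameters*: $W_1$, $V_L$, the biases, and the products $W_\ell V_{\ell-1}$ for $2\le\ell\le L$. For $L\ge2$ they range over a set of dimension

$$P_*=P+(d+L+1)N+1=(1+O(1/r))P.$$

### 3.3. Analytic and Hölder Functions

**Definition 3.2** (Analytic ball). For $\sigma>1$ let $\mathcal E_\sigma=\{(2+w+w^{-1})/4:1\le|w|<\sigma\}$, the Bernstein ellipse around $[0,1]$. The ball $\mathcal A^{\sigma,R}$ consists of the real functions on $[0,1]^d$ that extend holomorphically to $\mathcal E_\sigma^d$ with modulus at most $R$. We put

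$$E_{\rm an}(L,N,r,B)=\sup_{f\in\mathcal A^{\sigma,R}}\ \inf_{nn}\|f-nn\|_\infty,$$

where $nn$ has size $(L,N,r)$ and all its parameters lie in $[-B,B]$.

**Definition 3.3** (Hölder ball). Let $\beta=\kappa+\gamma$ with $\kappa\in\mathbb N$ and $0<\gamma\le1$. The space $\mathcal C^\beta$ consists of the $C^\kappa$ functions on $[0,1]^d$ for which

$$[f]_\beta=\max_{|\alpha|=\kappa}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|_\infty^\gamma}$$

is finite. Its norm is the maximum of $[f]_\beta$ and all $\|\partial^\alpha f\|_\infty$ with $|\alpha|\le\kappa$. The closed ball of radius $R$ is $\mathcal C^{\beta,R}$.

**Definition 3.4** (Rules). A *rule* assigns to each $f\in\mathcal C^{\beta,R}$ the parameters of a network $nn_f$ of size $(L,N,r)$. Its error is $\sup_f\|f-nn_f\|_\infty$. We write $E_{\rm aff}(L,N,r)$ for the infimum of this error over restrictions of affine maps on $\mathcal C^\beta$. We write $E_{\rm cont}(L,N,r)$ for the infimum over rules that are continuous in the Hölder norm. The parameters are not required to be bounded.

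The rule of Li et al. (2025) is affine, since each of its parameters is a constant or a linear combination of derivatives of $f$ at grid points.

**Definition 3.5** (Constant of linear approximation). Let $a_k$ be the infimum of the numbers $a$ for which some linear functionals $\lambda_i$ on $\mathcal C^\beta$ and continuous functions $u_i$ satisfy

$$\Big\|f-\sum_{i=1}^k\lambda_i(f)u_i\Big\|_\infty\le a\,[f]_\beta\qquad\text{for all }f\in\mathcal C^\beta.\tag{2}$$

We put $\Lambda=\inf_{k\ge1}k^{\beta/d}a_k$.

The constant $\Lambda$ depends only on $\beta$ and $d$. We check in A.7 that $0<\Lambda<\infty$, and that $\Lambda=1/2$ when $\beta=1$.

## 4. Approximation Theorems for Low-Rank Swish Networks

**Theorem 4.1** (Analytic functions). *Fix $d\ge1$, $L\ge2$, $\sigma>1$ and $R>0$. Let $r\to\infty$ with $N\ge r$, and suppose that $\log B\ge P^{11}$ and $\log\log B=o(P^{1/d})$. Then*

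$$\log\frac1{E_{\rm an}(L,N,r,B)}=(1+o(1))\,(d!\,P)^{1/d}\log\sigma.$$

*The lower bound on the error also holds for all smaller $B$.*

**Theorem 4.2** (Hölder functions). *Fix $d\ge1$ and $\beta,R>0$. Put $\tau=\lceil3/d\rceil$ and fix $L\ge\tau+3$. As $r\to\infty$ with $N\ge r$,*

$$(1-o(1))\,\Lambda R\ \le\ P^{\beta/d}E_{\rm aff}(L,N,r)\ \le\ (1+o(1))\Big(\frac{L-1}{L-\tau-2}\Big)^{\beta/d}\Lambda R.$$

*If $\beta\le1$, the same inequalities hold for $E_{\rm cont}$ with $1/2$ in place of $\Lambda$. The lower bounds hold for every $L\ge2$.*

Comparing these estimates at rank $r$ and at rank $N$ gives the price of compression.

**Corollary 4.3.** *Fix $0<t\le1$, put $r=\lfloor tN\rfloor$, and let $N\to\infty$.*

1. *If $L\ge2$ and $B=\exp(N^{23})$, then*
$$E_{\rm an}(L,N,r,B)=E_{\rm an}(L,N,N,B)^{(2t-t^2)^{1/d}+o(1)}.$$
2. *If $L\ge\tau+3$, every limit point of $E_{\rm aff}(L,N,r)/E_{\rm aff}(L,N,N)$ lies between*
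$$\Big(\frac{L-\tau-2}{(L-1)(2t-t^2)}\Big)^{\beta/d}\quad\text{and}\quad\Big(\frac{L-1}{(L-\tau-2)(2t-t^2)}\Big)^{\beta/d}.$$
*For $\beta\le1$ the same is true of $E_{\rm cont}$.*

*Remark* 4.4 (Comparison with Li et al., 2025). For $t=1/3$ we have $2t-t^2=5/9$. Compression therefore strictly worsens the exponent for analytic functions at every depth $L\ge2$. It strictly worsens the Hölder constant in Corollary 4.3 once $9(L-\tau-2)>5(L-1)$, which means $L\ge6$ when $d\ge3$. The ratio $1/3$ preserves the order of the Hölder error, as does every other fixed ratio.

Theorem 4.2 also shows how far the widths in their construction can be reduced. For affine rules, with $L\ge\tau+3$ and large $r$, the necessary and sufficient order is $rN\asymp\varepsilon^{-d/\beta}$. Their sparse construction has the right order of nonzero parameters, but each of $r$ and $N$ has this order.

*Remark* 4.5 (Computational cost). Applying the two factors to one input takes $2rN$ multiplications. A classical network of width $\sqrt{2rN}$ has the same cost per hidden matrix, and its value of $P$ is larger by the factor $2/(2-t)$. At $t=1/3$ this factor is $6/5$.

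So at equal cost, narrowing the network beats two-factor compression in the setting of Theorem 4.1. It also does so in the setting of Theorem 4.2 when the depth is large. Storing $r$ spanning columns and the coefficients of the remaining columns lowers the cost to $r(2N-r)$. Low rank then ties with narrowing, to the precision of the two theorems.

*Remark* 4.6 (Scope). Our constructions use very large weights. In Theorem 4.1 they are quasi-polynomial in the reciprocal of the error, and in Theorem 4.2 we give no bound. The Hölder constant is exact only in the limit of large depth, because a few layers are spent on locating the input and decoding the output.

Some restriction on the rule is needed in Theorem 4.2. Without one, classical ReLU networks gain a logarithmic factor for $\beta\le1$ (Shen et al., 2022), and Swish networks can imitate them.

## 5. Proof Ideas

The argument has four steps. Complete proofs are in Appendix A.

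**Step 1: passing to exponentials and powers**

Far to the left, Swish is close to an exponential times a linear factor. For $T\ge3$ put

$$\varphi_T(u)=(1-u/T)e^u.$$

A *model network* has the architecture of Definition 3.1, but each neuron uses either $\varphi_T$ or a power $u^q$ with $1\le q\le4$.

**Lemma 5.1.** *There is $C=C(d,L)$ with the following property. Let $K\ge2$ bound the widths and parameters of a model network, and assume $K^C\le e^T$. Suppose that the input of each $\varphi_T$-neuron lies in $[-2,2]$ whenever $x\in[-1,1]^d$.*

*Then we can replace each $\varphi_T$-neuron by one Swish neuron, and each power neuron by at most five, changing the outputs on $[-1,1]^d$ by at most $K^Ce^{-T}$. The linear layers keep their widths. The new parameters are affine functions of the old ones and are bounded by $Ke^{CT}$.*

**Step 2: storing one polynomial coefficient in each degree of freedom**

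Give each neuron a frequency $\omega$, so that it computes roughly $e^{\omega\cdot y}$. A small weight between neurons of frequencies $\omega$ and $\omega'$ contributes a multiple of $e^{(\omega+\omega')\cdot y}$ to first order. Near a large matrix of rank $r$, the first $r$ rows and the first $r$ columns can be varied freely. These entries form an L-shaped array of size $r(2N-r)$. We choose frequencies so that the sums in this array cover a simplex with almost no waste.

**Lemma 5.2.** *Fix a $d$-dimensional simplex $\Omega\subset\mathbb R^d$ and $0<\theta'<1$. Let $\hat N\ge\hat r$ be integers with $\hat r$ sufficiently large, and define $n'>0$ by $\operatorname{vol}(n'\Omega)=\theta'\hat r(2\hat N-\hat r)$. Then there are sets $\mathscr A_0\subset\mathscr A$ and $\mathscr B_0\subset\mathscr B$ in $\mathbb Z^d$, with coordinates $O(n')$, such that*

$$|\mathscr A|,|\mathscr B|\le\hat N,\qquad|\mathscr A_0|=|\mathscr B_0|\le\hat r,\qquad n'\Omega\cap\mathbb Z^d\subset(\mathscr A+\mathscr B_0)\cup(\mathscr A_0+\mathscr B).$$

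The linearization leaves large terms that must be cancelled. We arrange the frequencies in arithmetic progressions, so that these terms factor and cost only a small fraction of the width.

**Proposition 5.3.** *Fix $d,J\ge1$, $L\ge2$ and $0<\theta<1$. Let $N\ge r$ with $r$ sufficiently large, let $JD_n\le\theta P$, and let $0<\varepsilon\le1/e$. There is an affine map from $p\in\mathcal P_n^J$ to the parameters of a Swish network $nn_p$ of size $(L,N,r)$ with $J$ outputs, with the following property.*

*If all monomial coefficients of $p$ lie in $[-1,1]$, then each output of $nn_p$ is within $\varepsilon$ of the corresponding component of $p$ on $[-1,1]^d$. All parameters are then bounded by $\varepsilon^{-P^9}$.*

Truncating a Chebyshev series now gives the upper bound in Theorem 4.1.

**Step 3: turning a local approximation scheme into a network**

For Hölder functions we apply (2) on small overlapping cells. Proposition 5.3 serves as a table that returns the coefficients of a whole block of cells at once. Thin walls between blocks get separate small tables, so that no coefficient is stored twice.

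**Proposition 5.4.** *Suppose that (2) holds with polynomials $u_i$ and with maps $\lambda_i$, not necessarily linear, that are bounded on bounded sets. For fixed $L\ge\tau+3$ there are rules with error at most*

$$(1+o(1))\,aR\,k^{\beta/d}\big((L-\tau-2)\,r(2N-r)\big)^{-\beta/d}.$$

*The rules are affine if the $\lambda_i$ are linear, and continuous if the $\lambda_i$ are continuous.*

**Step 4: lower bounds**

All three lower bounds count reduced parameters.

- For analytic functions we count sign patterns. The number of distinguishable networks grows as the $P_*$-th power of the resolution, which is too slow to cover a space of polynomials of larger dimension.
- For an affine rule, $P_*$ linear conditions on $f$ force $nn_f=nn_{-f}$.
- For a continuous rule we use Lebesgue's covering theorem.

## 6. Conclusion

The quantity $(L-1)r(2N-r)$ determines the leading behavior of the approximation error in the settings of Theorems 4.1 and 4.2. Compression to a fixed rank ratio therefore has a definite price. For analytic functions this price is exact at each depth $L\ge2$, and for Hölder functions it is exact in the limit of large depth. Two questions remain open. One is whether the same constants can be reached with weights polynomial in the reciprocal of the error. The other is whether $L-\tau-2$ can be replaced by $L-1$ in Theorem 4.2.

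## A. Technical Proofs

We use three standard results.

- **Bernstein's estimate** (Trefethen, 2013, Chapter 8). Let a function be holomorphic and bounded by $M$ in the Bernstein ellipse with parameter $\sigma$ around an interval. Its $q$-th Chebyshev coefficient is at most $2M\sigma^{-q}$ in absolute value. Truncation at degree $q$ has error at most $2M\sigma^{-q}/(\sigma-1)$.
- **Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). A list of $m\ge1$ polynomials of degree at most $\Delta\ge1$ in $s$ real variables takes at most $(8e\Delta m)^s$ sign vectors in $\{-1,0,1\}^m$.
- **Lebesgue's covering theorem** (Hurewicz & Wallman, 1941). If no member of a finite open cover of a $D$-dimensional cube meets two opposite faces, then some point lies in at least $D+1$ members.

### A.1. Replacing Model Neurons by Swish Neurons

*Proof of Lemma 5.1.* A direct calculation gives

$$-\frac{e^T}{T}\rho(u-T)=\frac{\varphi_T(u)}{1+e^{u-T}}=\varphi_T(u)+O(e^{-T})\qquad(|u|\le3).$$

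For each $q\ge1$, choose $c_q$ with $\rho^{(q)}(c_q)\ne0$. The derivative $\rho^{(q+1)}$ is bounded on $\mathbb R$. The mean value theorem for finite differences therefore gives

$$\frac{\lambda^q}{\rho^{(q)}(c_q)}\sum_{j=0}^q(-1)^{q-j}\binom qj\rho\Big(c_q+\frac{ju}\lambda\Big)=u^q+O_q\Big(\frac{|u|^{q+1}}\lambda\Big).\tag{3}$$

Use these two substitutions, with $\lambda=e^T$. Each one copies and rescales a row of $W_\ell$ and a column of $V_\ell$, and changes a bias affinely. This proves the claims about widths and parameters.

By induction over the layers, all values in the model network are bounded by $K^{O(1)}$. Within distance one of their original inputs, all model activations are $K^{O(1)}$-Lipschitz and all substitutions have error $K^{O(1)}e^{-T}$. A second induction bounds the error in every layer by $K^{O(1)}e^{-T}$. The assumption $K^C\le e^T$ keeps these errors below one, so the induction is valid. ∎

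Every polynomial of degree at most $q$ is a linear combination of $q$-th powers of affine functions. By (3), a fixed polynomial can thus be approximated on any compact set, to any accuracy, by one Swish layer of fixed width.

### A.2. Covering a Simplex by Two Sumsets

*Proof of Lemma 5.2.* Put $p=\lfloor\hat N^{1/d}\rfloor$ and $q=\lfloor\hat r^{1/d}\rfloor$, and take $\mathscr A=\langle p\rangle^d$ and $\mathscr A_0=\langle q\rangle^d$. Since $(n')^d\asymp\hat r\hat N$, we have $q\le p=o(n')$.

Cut $n'\Omega$ by a hyperplane into convex sets $\Omega_1$ and $\Omega_2$ of volumes $\theta'\hat r\hat N$ and $\theta'\hat r(\hat N-\hat r)$. If $\hat r=\hat N$, take $\Omega_2$ empty. Define

$$\mathscr B'=\{b\in p\mathbb Z^d:(b+\mathscr A)\cap\Omega_1\ne\emptyset\},\qquad\mathscr B''=\{b\in q\mathbb Z^d:(b+\mathscr A_0)\cap\Omega_2\ne\emptyset\}.$$

Enlarging either convex set by distance $O(p)$ adds volume $O(p(n')^{d-1})=o(\hat r\hat N)$. Comparing volumes gives

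$$|\mathscr B'|\le(\theta'+o(1))\hat r\le q^d,\qquad|\mathscr B''|\le\theta'(\hat N-\hat r)+o(\hat N).$$

Hence $|\mathscr B'\cup\mathscr B''|\le\hat N$ for large $\hat r$. Add points of $\langle p+1\rangle^d$ to this union until it becomes a set $\mathscr B$ of size $\hat N$. Choose $\mathscr B_0$ of size $q^d$ with $\mathscr B'\subset\mathscr B_0\subset\mathscr B$. Then $\mathscr A+\mathscr B_0$ contains the lattice points of $\Omega_1$, and $\mathscr A_0+\mathscr B$ contains those of $\Omega_2$. ∎

### A.3. Approximating Polynomials

*Proof of Proposition 5.3.* Implied constants depend only on $d,J,L,\theta$, and $r$ is large in terms of these. Note that $N\le P$ and $n+1\le D_n\le P$.

**Frequencies.** Choose an integer $k\ge2$ and a number $\theta'$ with $\theta(1+7/(kJ))^2<\theta'<1$. Put

$$Q=k^2J(L-1),\qquad\hat N=\Big\lfloor\frac N{kJ+7}\Big\rfloor,\qquad\hat r=\Big\lfloor\frac r{kJ+7}\Big\rfloor.$$

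Let $\Omega=\{t\in[0,\infty)^d:Qt_1+t_2+\dots+t_d\le1\}$. Then

$$\operatorname{vol}(n\Omega)=\frac{n^d}{d!\,Q}\le\frac{\theta\,r(2N-r)}{(kJ)^2}\le\theta'\hat r(2\hat N-\hat r).$$

Apply Lemma 5.2, and multiply the first coordinate of every point in the four sets by $Q$. Every $\alpha\in\Delta_n$ whose first coordinate is divisible by $Q$ now lies in $(\mathscr A+\mathscr B_0)\cup(\mathscr A_0+\mathscr B)$.

The *main neurons* of layer $\ell$ are triples $v=(a,i,j)$ with $i\in\langle k\rangle$ and $j\in\langle J\rangle$. Here $a\in\mathscr A$ for odd $\ell$, and $a\in\mathscr B$ for even $\ell$. We call $j$ the *label* of $v$. We call $v$ a *core* neuron if $a\in\mathscr A_0$ for odd $\ell$, or $a\in\mathscr B_0$ for even $\ell$. Its frequency is

$$\omega_v=a+\Big(k_\ell\,i+k^2j+k^2J\Big\lfloor\frac{\ell-1}2\Big\rfloor\Big)e_1,$$

where $k_\ell=1$ for odd $\ell$ and $k_\ell=k$ for even $\ell$. All frequencies, and all sums of two frequencies, have $\ell^1$-norm $O(P)\le P^2$.

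For $v=(a,i,j)$ in layer $\ell\ge2$ and $v'=(a',i',j')$ in layer $\ell-1$,

$$\omega_v+\omega_{v'}=a+a'+\big(k_\ell i+k_{\ell-1}i'+k^2j'+k^2J(\ell-2)\big)e_1+k^2je_1.$$

The expression in parentheses takes every value in $\langle Q\rangle$ as $i,i',j',\ell$ vary. So for each $j\in\langle J\rangle$ and $\alpha\in\Delta_n$ we can select such a pair $(v,v')$ with three properties: $v$ has label $j$, at least one of the two neurons is a core neuron, and

$$\omega_v+\omega_{v'}=\alpha+k^2je_1.$$

Different $(j,\alpha)$ select different pairs.

**Coefficients.** Write $s=1/T$ and $\varphi=\varphi_T$. For the selected pair put

$$F_{j,\alpha}(y)=\varphi'(\omega_v\cdot y)\,\varphi(\omega_{v'}\cdot y)=(1-s-s\,\omega_v\cdot y)(1-s\,\omega_{v'}\cdot y)\,e^{(\alpha+k^2je_1)\cdot y}.$$

The entries of the square matrix $H_j(s)=(\partial^\xi F_{j,\alpha}(0))_{\xi,\alpha\in\Delta_n}$ are integer polynomials in $s$ of degree at most two. At $s=0$ they equal $(\alpha+k^2je_1)^\xi$.

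The matrix $H_j(0)$ is invertible, because every translate of $\Delta_n$ is unisolvent for $\mathcal P_n$. Indeed, the basis $\prod_l\binom{x_l}{\xi_l}$ has a triangular evaluation matrix on $\Delta_n$ with unit diagonal, and $\mathcal P_n$ is invariant under translation.

Thus $\prod_j\det H_j(s)$ is a nonzero polynomial of degree at most $2P$. We can therefore fix an integer $T$ with

$$P^8\log(1/\varepsilon)\le T\le2P^8\log(1/\varepsilon)$$

for which all these determinants are nonzero. Their coefficients are integers, so $|\det H_j(1/T)|\ge T^{-2D_n}$. Put

$$S=T^{P^5},\qquad\eta=\frac{\varepsilon}{6S},\qquad\mu=\eta^{n+1},\qquad\delta=\mu^3.$$

Each $F_{j,\alpha}$ is bounded by an absolute constant on the complex polydisc of radius $P^{-2}$. Cauchy's estimates show that the entries of $H_j(1/T)$ are at most $e^{P^2}$ in absolute value. They also show that the Taylor remainder of $F_{j,\alpha}$ after degree $n$ is at most $e^{P^2}\eta^{n+1}$ when $\|y\|_\infty\le\eta$.

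There are unique coefficients $c_{j,\alpha}$, linear in $p$, for which $\sum_\alpha c_{j,\alpha}F_{j,\alpha}(y)$ has degree-$n$ Taylor polynomial $\eta^np_j(y/\eta)$. The coefficients of this polynomial lie in $[-1,1]$. Cramer's rule gives

$$|c_{j,\alpha}|\le D_n\,n!\,D_n!\,e^{D_nP^2}\,T^{2D_n}\le T^{P^4}.$$

Consequently,

$$\Big|\eta^{-n}\sum_\alpha c_{j,\alpha}F_{j,\alpha}(\eta x)-p_j(x)\Big|\le S\eta\qquad(x\in[-1,1]^d).\tag{4}$$

**The low-rank matrices.** Fix a bijection between $\mathscr A_0$ and $\mathscr B_0$. Keeping $i$ and $j$ unchanged, it matches each core neuron $v$ of layer $\ell\ge2$ with a core neuron $\pi(v)$ of layer $\ell-1$. List the core neurons first, in matching order.

Place each $c_{j,\alpha}$ in the entry of its selected pair, and put zero in all other entries. Every selected pair contains a core neuron. The resulting matrix between layers $\ell-1$ and $\ell$ therefore has the form

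$$C^\ell=\begin{pmatrix}C_{11}&C_{12}\\C_{21}&0\end{pmatrix}.$$

Define factors, with inner dimension at most $kJ\hat r$, by

$$U^\ell=\begin{pmatrix}\mu^{-1}I+C_{11}\\C_{21}\end{pmatrix},\qquad Z^\ell=\begin{pmatrix}I&\mu C_{12}\end{pmatrix}.$$

Both are affine in $p$, and their product is

$$M^\ell=U^\ell Z^\ell=\mu^{-1}\begin{pmatrix}I&0\\0&0\end{pmatrix}+C^\ell+\mu\begin{pmatrix}0&C_{11}C_{12}\\0&C_{21}C_{12}\end{pmatrix}.\tag{5}$$

The entries of $M^\ell$ are $O(1/\mu)$.

Set $y=\eta x$. A main neuron in the first layer outputs $g_v=\varphi(\omega_v\cdot y)$. A main neuron in layer $\ell\ge2$ outputs

$$g_v=\varphi\Big(\omega_v\cdot y+\delta\sum_{v'}M^\ell_{vv'}g_{v'}\Big).$$

We have $|\omega_v\cdot y|\le1$. By induction over the layers, the second summand is $O(\delta N/\mu)$, which is less than one in absolute value. Thus every input lies in $[-2,2]$, and $g_v=\varphi(\omega_v\cdot y)+O(\delta N/\mu)$. Taylor's formula then gives, for $\ell\ge2$,

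$$\frac{g_v-\varphi(\omega_v\cdot y)}\delta=\varphi'(\omega_v\cdot y)\sum_{v'}M^\ell_{vv'}\varphi(\omega_{v'}\cdot y)+O\Big(\frac{\delta N^2}{\mu^2}\Big).\tag{6}$$

Let $\mathcal V_j$ be the set of main neurons with label $j$ in layers $2,\dots,L$. Define

$$G_j(y)=\frac1\delta\sum_{v\in\mathcal V_j}\varphi(\omega_v\cdot y)+\frac1\mu\sum_{\substack{v\in\mathcal V_j\\v\text{ core}}}\varphi'(\omega_v\cdot y)\,\varphi(\omega_{\pi(v)}\cdot y).$$

Sum (6) over $\mathcal V_j$ and substitute (5). The last term of (5) contributes $O(\mu N^3T^{2P^4})$, and the remainders in (6) contribute $O(\mu N^3)$. Hence

$$\Big|\frac1\delta\sum_{v\in\mathcal V_j}g_v-G_j(y)-\sum_\alpha c_{j,\alpha}F_{j,\alpha}(y)\Big|\le2S\mu.\tag{7}$$

By (4) and (7), the function $\eta^{-n}\big(\delta^{-1}\sum_{v\in\mathcal V_j}g_v-G_j\big)$ is within $3S\eta=\varepsilon/2$ of $p_j$.

**Computing $G_j$ with few neurons.** Consider the following $O(1)$ functions of $y$:

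- the coordinates of $y$;
- the exponentials $e^{wy_1}$ for $w\in\langle3Q\rangle$;
- the sums $\sum_{a\in\mathscr X}m(a)e^{a\cdot y}$, where $\mathscr X$ is $\mathscr A$ or $\mathscr B$ and $m$ is a monomial of degree at most one;
- the sums $\sum m(a,b)e^{(a+b)\cdot y}$ over the matched pairs $(a,b)\in\mathscr A_0\times\mathscr B_0$, where $m$ is a monomial of degree at most two.

In the definition of $G_j$, fix $\ell$ and $i$ and sum over $a$ first. Each resulting term is a monomial of degree at most two in $y$, times one exponential $e^{wy_1}$, times one of the listed sums. So $G_j$ is a polynomial of degree at most four in the listed functions, with coefficients $O(1/\delta)$.

The list involves at most $3\hat N+3Q$ exponentials. Each is computed exactly by two $\varphi$-neurons, because

$$e^u=T\big(e\,\varphi(u-1)-\varphi(u)\big).$$

Their inputs lie in $[-2,2]$. We place these neurons in the first layer and pass the listed functions through the first linear layer. Then $O(1)$ fourth-power neurons in the second layer compute all the $G_j$ exactly.

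**Size and return to Swish.** For $2\le\ell\le L$, the linear layer before layer $\ell$ carries $Z^\ell(g_{v'})_{v'}$ and $y$. From the second linear layer on, it also carries $J$ running sums, which collect $-G_j$ and the terms $g_v/\delta$. Identity neurons pass $y$ and these sums forward. The output layer multiplies the completed sums by $\eta^{-n}$.

Each nonlinear layer has at most $(kJ+6)\hat N+O(1)$ neurons of type $\varphi$ and $O(1)$ power neurons. Each linear hidden layer has width at most $kJ\hat r+O(1)$. After the replacement in Lemma 5.1, these widths are still at most $N$ and $r$.

All model parameters are bounded by $K=\eta^{-5P}$. Our choices give $\log K\le P^7\log(1/\varepsilon)$ for large $P$, whereas $T\ge P^8\log(1/\varepsilon)$. Lemma 5.1 therefore applies and adds an error of at most $\varepsilon/2$. It yields parameters that are affine in $p$ and bounded by $Ke^{CT}\le\varepsilon^{-P^9}$. ∎

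When $r=N$, the set $\Omega_2$ is empty and all selected pairs can be taken to consist of two core neurons. Then $Z^\ell$ does not depend on $p$. So the construction is also affine in the weight matrices of the classical network.

### A.4. The Upper Bound for Analytic Functions

Let $\mathrm{Ch}_\alpha$ denote the tensor Chebyshev polynomials on $[0,1]^d$. For $f\in\mathcal A^{\sigma,R}$, Bernstein's estimate in each variable gives

$$f=\sum_\alpha c_\alpha\mathrm{Ch}_\alpha,\qquad|c_\alpha|\le2^dR\sigma^{-|\alpha|}.$$

Fix $\theta<1$ and put $n=\lfloor(\theta\,d!\,P)^{1/d}\rfloor-d$, so that $D_n\le\theta P$. The truncation $p$ of the series to $\Delta_n$ has error $O(n^d\sigma^{-n})$. Its monomial coefficients are bounded by $e^{Cn}$, for a constant $C\ge1$ independent of $f$ and $n$.

Apply Proposition 5.3 to $e^{-Cn}p$ with tolerance $e^{-Cn}\sigma^{-n}$, and multiply the output by $e^{Cn}$. The network has error $O(n^d\sigma^{-n})$. Its parameters are at most $\exp(O(nP^9))\le\exp(P^{11})$. Letting $\theta\to1$ proves the upper bound on the error in Theorem 4.1. ∎

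### A.5. The Lower Bound for Analytic Functions

Increasing $B$ can only decrease the error, so we may assume $B\ge3$. Fix $\epsilon>0$ and put

$$n=\big\lceil((1+\epsilon)\,d!\,P_*)^{1/d}\big\rceil,\qquad D=D_n\ge(1+\epsilon)P_*,$$

$$G=\lceil e^{\epsilon n}\rceil,\qquad a=\frac{R\sigma^{-n}}D,\qquad\zeta=\frac{a}{2^{d+3}G}.$$

We show that $E_{\rm an}\ge\zeta$ for large $r$. Letting $\epsilon\to0$ then finishes the proof of Theorem 4.1.

**A separated family.** Consider the $G^D$ polynomials $\sum_{\alpha\in\Delta_n}c_\alpha\mathrm{Ch}_\alpha$ with all $c_\alpha\in\{a/G,2a/G,\dots,a\}$. They belong to $\mathcal A^{\sigma,R}$, because $|\mathrm{Ch}_\alpha|\le\sigma^{|\alpha|}$ on $\mathcal E_\sigma^d$. On the cube they are bounded by $Da$.

Let $X$ be the tensor grid of Chebyshev zeros with $m=(n+1)^d$ points. By discrete orthogonality, every Chebyshev coefficient of a polynomial in $\mathcal P_n$ is at most $2^d$ times its maximum modulus on $X$. Two members of the family therefore differ by at least $8\zeta$ at some point of $X$. Suppose, for a contradiction, that each is within $\zeta$ of an admissible network.

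**A piecewise polynomial activation.** Put $\delta=\zeta(4N^2B^2)^{-L}$ and $U=2\log(1/\delta)$. For $|u|>U$,

$$|\rho(u)-\max(u,0)|\le|u|e^{-|u|}\le e^{-|u|/2}\le\delta.$$

In the strip $|\operatorname{Im}u|\le1$, the function $\rho$ is holomorphic and satisfies $|\rho(u)|\le|u|$. Apply Bernstein's estimate on $[-U,U]$ with parameter $1+1/U$. It gives a polynomial of degree $q=O(U^2)$ that is within $\delta$ of $\rho$ on this interval.

Let $\tilde\rho$ equal this polynomial on $[-U,U]$, and $\max(u,0)$ elsewhere. The function $\rho$ is $2$-Lipschitz, and each product $W_\ell V_{\ell-1}$ has absolute row sums at most $N^2B^2$. Replacing $\rho$ by $\tilde\rho$ therefore changes a network by at most $(4N^2B^2)^L\delta=\zeta$.

Use as thresholds the multiples of $\zeta$ in $[-Da-2\zeta,Da+2\zeta]$. There are $O(DG)$ of them. The modified networks of two different members of the family differ by at least $4\zeta$ at some point of $X$. They thus have different sign patterns with respect to the thresholds on $X$.

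**Counting.** A matrix of rank at most $r$ is determined by a choice of $r$ spanning columns, their entries, and the coefficients that express the other columns. This takes $r(2N-r)$ real parameters, and the entries have degree at most two in them. The modified networks therefore fall into at most $2^{NL}$ families, each described by $P_*$ real parameters.

Within one family, partition the parameter space one layer at a time. At each layer, record how the input of every neuron compares with $\pm U$ at every point of $X$. On each part obtained from the earlier layers, these inputs are polynomials in the parameters. Their degrees, and finally the degree of the output, are at most $\Delta=(3q)^L$.

By the sign-pattern bound, each layer multiplies the number of parts by at most $(16e\Delta mN)^{P_*}$. Applying the bound once more to the thresholds gives

$$G^D\le2^{NL}\,(16e\Delta mN)^{LP_*}\,(C\Delta mDG)^{P_*}.$$

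Since $m,N,D=O(P)$ and $D-P_*\ge\epsilon P_*$, it follows that

$$\epsilon^2n\le\epsilon\log G=O(\log P+\log\Delta)=O(\log n+\log\log B)=o(n).$$

This is a contradiction. ∎

### A.6. From a Local Scheme to a Network

*Proof of Proposition 5.4.* Fix an integer $M\ge2$ and a number $\nu$ such that $1/\nu$ is an integer at least three. Implied constants may depend on these and on the local scheme. Put

$$\Gamma=(1+\nu)\big(\sqrt{1-1/M}+\sqrt{1/M}\big)^d.$$

Let $m=Mm'$ be the largest multiple of $M$ such that

$$km^d\le(1-\nu)\,\Gamma^{-2}(L-\tau-2)\,r(2N-r).\tag{8}$$

**The approximant.** Put $h=1/(m+\nu)$ and $t=x/h\in[0,m+\nu]^d$. Let $\chi$ be the continuous trapezoid that vanishes outside $[0,1+\nu]$, equals one on $[\nu,1]$, and is linear on the two remaining intervals. For $i\in\langle m\rangle$ and a scalar $u$, define

$$\chi_i(u)=\chi\big(\min(\max(u,\nu),m)-i\big).$$

These functions form a partition of unity on $[0,m+\nu]$. On this interval, $\chi_i$ is supported in $[i,i+1+\nu]$.

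For $\mathbf i\in\langle m\rangle^d$, let $f_{\mathbf i}(y)=f(h(\mathbf i+(1+\nu)y))$ on $[0,1]^d$. Define

$$\tilde f(x)=\sum_{\mathbf i}\prod_{l=1}^d\chi_{i_l}(t_l)\sum_{q=1}^k\lambda_q(f_{\mathbf i})\,u_q\Big(\frac{t-\mathbf i}{1+\nu}\Big).$$

For $f\in\mathcal C^{\beta,R}$ we have $[f_{\mathbf i}]_\beta\le R((1+\nu)h)^\beta$. At each point, $\tilde f$ is a convex combination of local approximants, so (2) gives

$$\|f-\tilde f\|_\infty\le aR(1+\nu)^\beta m^{-\beta}.\tag{9}$$

**Addresses.** For $j\in\langle M\rangle$ put $X_j=\sum_{b\in\langle m'\rangle}\chi_{Mb+j}$. Define two continuous staircase functions by

$$s^0=b\ \text{ on }[Mb,Mb+1+\nu],\qquad s^1=b\ \text{ on }[Mb+1,Mb+M+\nu]\qquad(b\in\mathbb Z),$$

with linear interpolation in between. If $X_j(u)\ne0$, then exactly one of its summands $\chi_{Mb+j}(u)$ is nonzero, and $s^{\min(j,1)}(u)=b$.

The *type* of $\mathbf j\in\langle M\rangle^d$ is $\omega=(\min(j_l,1))_l\in\{0,1\}^d$. For each type put

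$$\mathbf s^\omega=(s^{\omega_l}(t_l))_l,\qquad z_\omega=\sum_l(m')^{l-1}s^{\omega_l}(t_l).$$

Let $p_{\mathbf j,q}$ be the univariate polynomial of degree less than $(m')^d$ such that

$$p_{\mathbf j,q}\Big(\sum_l(m')^{l-1}b_l\Big)=\lambda_q(f_{M\mathbf b+\mathbf j})\qquad(\mathbf b\in\langle m'\rangle^d).$$

With $\omega$ denoting the type of $\mathbf j$, we have the exact identity

$$\tilde f(x)=\sum_{\mathbf j}\prod_{l=1}^dX_{j_l}(t_l)\sum_{q=1}^kp_{\mathbf j,q}(z_\omega)\,u_q\Big(\frac{t-M\mathbf s^\omega-\mathbf j}{1+\nu}\Big).\tag{10}$$

We implement (10) in three stages. Constants added to a linear layer are absorbed into the next bias. Values are passed through a layer by the identity $u=\rho(u)-\rho(-u)$ (Li et al., 2025, Lemma 5.6).

**Stage 1: $\tau$ layers compute $t_l$, $s^0(t_l)$, $s^1(t_l)$ and $X_j(t_l)$.** On $[0,m+\nu]$, each of these univariate functions is a sum of two continuous piecewise linear functions. The first has $O(1)$ breakpoints in total. The second is $M$-periodic with breakpoints in $\nu\mathbb Z$. The periodic part is a linear combination of $M/\nu$ translates of

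$$\psi(u)=\max\big(1-\operatorname{dist}(u,M\mathbb Z)/\nu,\,0\big).$$

Put $w=\lceil(m'+1)^{1/\tau}\rceil$ and $\theta_i(u)=\operatorname{dist}(u,Mw^i\mathbb Z)$. By evenness and periodicity,

$$\psi=\psi\circ\theta_1\circ\cdots\circ\theta_{\tau-1},$$

where no $\theta_i$ appears if $\tau=1$. Each factor has $O(w)$ breakpoints on the range of its input, so it is computed by one ReLU layer of width $O(w)$.

As $\lambda\to\infty$, the function $\rho(\lambda u)/\lambda$ converges uniformly to $\max(u,0)$. Stage 1 can therefore be implemented to any accuracy with linear layers of width $O(1)$. Since $d\tau\ge3$, its nonlinear layers have width $O(w)=O(N^{2/(d\tau)})=o(N)$.

**Stage 2: $L-\tau-1$ layers compute the values $p_{\mathbf j,q}(z_\omega)$.** Use one network for each type $\omega$. It has one input and $k(M-1)^{|\omega|}$ outputs, and it must store $\pi_\omega km^d$ coefficients, where $\pi_\omega=(M-1)^{|\omega|}/M^d$. Give it width and rank

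$$N_\omega=\lfloor\sqrt{\pi_\omega}\,N/\Gamma\rfloor,\qquad r_\omega=\lfloor\sqrt{\pi_\omega}\,r/\Gamma\rfloor.$$

By (8), the number of coefficients is at most

$$(1-\nu+o(1))(L-\tau-2)\,r_\omega(2N_\omega-r_\omega).$$

For fixed $N$ and $r$, the polynomials $p_{\mathbf j,q}$ form a bounded family as $f$ ranges over the ball. After rescaling input and output, Proposition 5.3 computes them to any accuracy on any fixed interval. Its parameters are affine in the numbers $\lambda_q(f_{\mathbf i})$.

Since $\sum_\omega\sqrt{\pi_\omega}=\Gamma/(1+\nu)$, these networks together use at most a fraction $1/(1+\nu)$ of the width and of the rank. The remainder suffices to pass on the $O(1)$ outputs of Stage 1.

**Stage 3: one layer evaluates (10).** The right side of (10) is a fixed polynomial in the $O(1)$ values now available. By (3), it can be computed to any accuracy on any compact set with $O(1)$ neurons.

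The exact stages are uniformly continuous on compact neighborhoods of their input ranges, uniformly in $f$. We can thus choose the three accuracies, independently of $f$, so that the network is as close to $\tilde f$ as we wish. It has size $(L,N,r)$, and its parameters are affine in the numbers $\lambda_q(f_{\mathbf i})$.

Now combine (8) and (9). After letting $r\to\infty$, let $\nu\to0$ and $M\to\infty$, so that $\Gamma\to1$. This gives the stated bound. ∎

### A.7. Proof of Theorem 4.2

Let $\Pi f$ be the degree-$\kappa$ Taylor polynomial of $f$ at the origin. The functions $f-\Pi f$ with $[f]_\beta\le1$ are uniformly bounded and equicontinuous. In particular, $\Lambda<\infty$.

**Upper bound for affine rules.** Choose a scheme (2) with $ak^{\beta/d}$ close to $\Lambda$. We may assume that the $u_i$ are linearly independent, since otherwise $k$ can be decreased. Independence gives $|\lambda_i(f)|\le C(\|f\|_\infty+[f]_\beta)$.

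The scheme reproduces $\mathcal P_\kappa$, on which the seminorm vanishes. Change basis so that the first $D_\kappa$ functions $u_i$ span $\mathcal P_\kappa$. For $i>D_\kappa$, the functional $\lambda_i$ then vanishes on $\mathcal P_\kappa$, and so

$$|\lambda_i(f)|=|\lambda_i(f-\Pi f)|\le C[f]_\beta.$$

Replacing these remaining $u_i$ by nearby polynomials increases $a$ by an arbitrarily small amount. Proposition 5.4 gives the upper bound.

**Upper bound for continuous rules.** Let $\beta\le1$. Take $k=1$, $u_1=1$ and $\lambda_1(f)=(\max f+\min f)/2$. The cube has diameter one in the sup norm, so (2) holds with $a=1/2$. Apply Proposition 5.4.

**Lower bound for affine rules.** Consider an affine rule with finite error $E$. For one hidden product, write its factors as $W_0+\dot W(f)$ and $V_0+\dot V(f)$, with $\dot W$ and $\dot V$ linear. The products at $f$ and at $-f$ differ by

$$2\big(W_0\dot V(f)+\dot W(f)V_0\big).$$

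This matrix maps $\ker V_0$ into $\operatorname{im}W_0$. The matrices with that property form a linear space of dimension at most $N^2-(N-r)^2=r(2N-r)$. Including the other reduced parameters, we obtain at most $P_*$ linear functionals whose vanishing at $f$ implies $nn_f=nn_{-f}$. If such an $f$ lies in $\mathcal C^{\beta,R}$, the triangle inequality gives $\|f\|_\infty\le E$.

Add the functionals $\partial^\alpha f(z)$ for $|\alpha|\le\kappa$ and $z\in\{0,1/d,\dots,1\}^d$. Suppose that these vanish and $[f]_\beta\le R$. Downward induction on $|\alpha|$, using the mean value theorem from the nearest grid point, gives $\|\partial^\alpha f\|_\infty\le R$. Hence $f\in\mathcal C^{\beta,R}$.

We now have $k=P_*+O(1)$ functionals $\lambda_1,\dots,\lambda_k$, and on their common kernel

$$\|f\|_\infty\le(E/R)[f]_\beta.$$

Fix a point $y$. By the Hahn–Banach theorem, evaluation at $y$ extends from this kernel to a functional on $\mathcal C^\beta$ bounded by $(E/R)[\cdot]_\beta$. The difference between evaluation and this extension vanishes on the kernel, so it is a combination of the $\lambda_i$. Thus there are numbers $c_i(y)$ with

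$$\Big|f(y)-\sum_ic_i(y)\lambda_i(f)\Big|\le(E/R)[f]_\beta\qquad(f\in\mathcal C^\beta).$$

Take a finite continuous partition of unity $(\phi_j)$ with small supports, and choose points $y_j$ in these supports. Put

$$Af=\Pi f+\sum_j\phi_j\sum_ic_i(y_j)\lambda_i(f-\Pi f).$$

The coefficients of $\Pi f$ are among the values $\lambda_i(f)$, up to constant factors. So $Af=\sum_i\lambda_i(f)u_i$ for some continuous functions $u_i$. By equicontinuity, the constant in (2) for this scheme can be made arbitrarily close to $E/R$. Therefore

$$E\ge Ra_k\ge\Lambda R\,(P_*+O(1))^{-\beta/d}=(1-o(1))\Lambda RP^{-\beta/d}.$$

**Lower bound for continuous rules.** Let $\beta\le1$. Put $m=\lfloor P_*^{1/d}\rfloor$ and $D=(m+1)^d>P_*$, and let $x_1,\dots,x_D$ be the grid points of spacing $1/m$. For $v\in[-1,1]^D$ define

$$f_v(x)=\frac R2\,m^{-\beta}\sum_{i=1}^Dv_i\max\big(1-2m\|x-x_i\|_\infty,\,0\big).\tag{11}$$

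The supports of the summands have disjoint interiors. Consequently,

$$|f_v(x)-f_v(y)|\le Rm^{-\beta}\min(m\|x-y\|_\infty,1)\le R\|x-y\|_\infty^\beta,$$

and $f_v\in\mathcal C^{\beta,R}$.

A continuous rule maps $v$ continuously to the reduced parameters of $nn_{f_v}$. Sorting the hidden products by rank expresses the set of reduced parameters as a finite union of manifolds of dimension at most $P_*$. Each is a countable union of compact sets. By the sum theorem of dimension theory (Hurewicz & Wallman, 1941), the image of the cube has covering dimension at most $P_*$.

Some fibre of this map meets two opposite faces of $[-1,1]^D$. Otherwise the images of opposite faces would be disjoint compact sets. The image would then have a finite open cover of multiplicity at most $P_*+1\le D$, with no member meeting the images of two opposite faces. Pulling this cover back would contradict Lebesgue's theorem.

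Two targets thus receive the same network, although they differ by $Rm^{-\beta}$ at a grid point. The error of the rule is at least

$$\tfrac R2\,m^{-\beta}\ge\tfrac R2\,P_*^{-\beta/d}=(1-o(1))\tfrac R2\,P^{-\beta/d}.$$

This completes the proof of Theorem 4.2. ∎

**The constant $\Lambda$.** Given $k$ linear functionals, place $k+1$ smooth bumps of height one in disjoint cubes of side comparable to $k^{-1/d}$. Some combination of these bumps, with largest coefficient of modulus one, is annihilated by all the functionals. It has sup norm one and seminorm $O(k^{\beta/d})$. Hence $a_k\ge ck^{-\beta/d}$ for a constant $c>0$, and $\Lambda>0$.

For $\beta=1$, the same argument with the functions (11) and $m=\lfloor k^{1/d}\rfloor$ gives $a_k\ge\frac12k^{-1/d}$. Evaluation at the center of the cube gives $a_1\le1/2$. So $\Lambda=1/2$ in this case.

*Proof of Corollary 4.3.* We have $P(L,N,\lfloor tN\rfloor)/P(L,N,N)\to2t-t^2$. The value $B=\exp(N^{23})$ satisfies the conditions of Theorem 4.1 at both ranks. Divide the corresponding estimates in Theorems 4.1 and 4.2. ∎
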